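# The Price of Path-Based Partial Protection in Directed Mesh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** Partial protection reserves enough capacity to carry a demand, and to carry a fraction $q$ of it after any one link fails. For $q\le\frac12$, three paths are known to achieve the minimum cost. For $q>\frac12$, the minimum is given by a linear program, and routing on disjoint paths can cost $2q$ times as much. This paper asks how close a bounded number of paths can come to the minimum, for one demand in a directed network with linear costs and no capacity limits. For $\frac12\le q\le(4+\sqrt2)/6\approx0.902$, and any fixed limit of five or more paths per flow, the worst-case ratio is exactly
$$\gamma(q)=\frac{2q}{1+(\sqrt2-1)(2q-1)}.$$
A polynomial-time algorithm attains this ratio with at most five fixed routes. Allowing $o(\sqrt{|V|})$ paths does not improve the worst case, even on planar acyclic networks with new paths chosen after each failure. For larger $q$, the ratio is shown to lie between $\gamma(q)$ and $3q/2$. The same bounds hold for integer capacities with $g$ protected units, with $1/(2g)$ added to the upper bound. For full protection, this lowers the approximation factor from $2$ to $\frac32+\frac1{2g}$.

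## I. INTRODUCTION

A connection that must survive a fiber cut at its full rate is expensive, and many users need only part of that rate until the cut is repaired. Partial protection offers them a guaranteed fraction $q$ of the demand after any single link failure [1], [2]. Its savings come largely from spreading traffic over several paths. Equipment, however, can divide a connection into only a limited number of parts. An operator therefore needs to know how much of the theoretical saving a few paths can deliver, and how to find those paths.

Kuperman, Modiano and Narula-Tam [3] wrote the minimum-cost problem as a linear program. For $q\le\frac12$, they showed that a shortest path and a shortest pair of disjoint paths solve it exactly. For $q>\frac12$, they gave a disjoint-path heuristic that costs at most twice the optimum, and suggested that the optimum itself may have no simple description.

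Brightwell, Oriolo and Shepherd [4] had earlier studied full protection. They proved that the integer version is NP-hard and analyzed reservations on disjoint paths, which are within a factor of two for one failure. We know of no better polynomial-time guarantee for general integer demands. Zhao, Tao and Xiao [5] recently solved the integer version for each fixed demand, with an exponent that grows with the demand.

A related line of work divides the data into exactly two halves [6], [7]. Pašić et al. [8] find the cheapest such routing from three disjoint paths in a graph whose virtual links stand for disjoint pairs. Similar virtual links are used for fault-tolerant paths by Adjiashvili et al. [9]. These algorithms optimize within a fixed granularity. Our question is how much any fixed granularity loses against the linear program.

We answer this question exactly for directed networks when $\frac12\le q\le(4+\sqrt2)/6$. In this range, any fixed limit of five or more paths has worst-case ratio $\gamma(q)$. For every $q>\frac12$, a bounded number of paths can miss the optimum by a constant factor, so the threshold found in [3] is sharp even for approximation. Above $(4+\sqrt2)/6$ we do not determine the exact ratio. At $q=1$ our bounds are $\sqrt2$ and $\frac32$.

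The algorithm combines a shortest disjoint pair with the three-route construction of [8]. The main new step is a lower bound on the linear program in terms of the costs of these two routings. Its proof grows cuts around the two shortest disjoint paths, in the spirit of dual ascent for Steiner trees [10]. The matching example uses two known ideas: flows to different receivers can share capacity, as in the butterfly network [11], [12], and receivers can be simulated by vulnerable links into the destination [9].

Section II gives the model, and Section III the algorithm. Section IV proves the lower bound on the minimum cost and the performance guarantee. Section V constructs the worst-case networks. Section VI combines the two bounds and treats integer capacities.

## II. PARTIAL PROTECTION MODEL

A network is a directed graph $G=(V,E)$ with a cost $c_e\ge0$ per unit of capacity on each link. Parallel links are allowed. The source $s$ and destination $t$ are joined by at least two link-disjoint paths. An *allocation* $x\ge0$ gives the working plus spare capacity of each link, and costs $c(x)=\sum_e c_ex_e$.

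An allocation is *feasible* if it supports an $s$–$t$ flow of value $1$ and, for each link $e$, an $s$–$t$ flow of value $q$ that avoids $e$. The minimum cost $T(q)$ of a feasible allocation is the value of the linear program in [3].

A feasible allocation is a *$K$-path allocation* if each of these flows can be routed on at most $K$ paths, that is, if each is $K$-splittable [13]. The paths may overlap, carry arbitrary real rates, and differ completely from one failure to another. Let $T_K(q)$ be the minimum cost of a $K$-path allocation. The *price of $K$ paths* is
$$\rho_K(q)=\sup\frac{T_K(q)}{T(q)},$$
taken over all networks with $T(q)>0$. By [3, Theorem 1], $\rho_K(q)=1$ for $q\le\frac12$ and $K\ge3$. From here on, $\frac12\le q\le1$.

We use the constants
$$\theta=\sqrt2-1,\qquad \gamma(q)=\frac{2q}{1+\theta(2q-1)},\qquad q_0=\frac{4+\sqrt2}{6},$$
and the identity
$$\theta(1+\theta)=1-\theta. \tag{1}$$
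Note that $\gamma(q)\ge 3q/2$ exactly when $q\le q_0$. Standard facts about flows and cuts are taken from [14].

A small example shows the weakness of disjoint paths. Join $s$ to a node $v$ by two links of cost $0$, and $v$ to $t$ by $N\ge2$ links of cost $1$. At most two paths can be disjoint, so disjoint-path routing costs $2q$. Spreading the traffic over all $N$ links costs $\max\{1,qN/(N-1)\}$, which tends to $1$. The remedy suggested by the example is to duplicate traffic only where the network is narrow.

## III. SEGMENT-PROTECTED ROUTING

For distinct nodes $u$ and $v$, let $D(u,v)$ be the minimum cost of two link-disjoint $u$–$v$ paths. Form $G^+$ by giving each link of $G$ capacity $1$ and, whenever $D(u,v)$ is finite, adding a *virtual link* $(u,v)$ with cost $D(u,v)$ and unlimited capacity. A virtual link represents a segment with $1+1$ protection. Let $m_k$ be the minimum cost of an $s$–$t$ flow of value $k$ in $G^+$.

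Some minimum-cost flow is a sum of $k$ unit paths of $G^+$, which we call *routes*. Replace each use of a virtual link by its two paths and add up the capacities. This gives an integer allocation $y_k$ in $G$ of cost $m_k$.

**Lemma 1.** *The allocation $y_k$ supports $k$ unit paths, and $k-1$ unit paths after any link failure. Moreover, $m_2=D(s,t)$.*

*Proof:* Each route supplies a unit path. A failed link is an ordinary link of at most one route, and it lies on at most one branch of each virtual link. Hence at least $k-1$ routes still supply a path.

In particular, no single link separates $s$ from $t$ in the support of $y_2$. By Menger's theorem the support contains two link-disjoint paths, so $D(s,t)\le m_2$. The reverse inequality is immediate. ∎

We therefore take $y_2$ to be a shortest pair of disjoint paths $P_1,P_2$. Define
$$z=\begin{cases}(2-3q)\,y_2+(2q-1)\,y_3, & q\le\frac23,\\[2pt] \frac q2\,y_3, & q\ge\frac23.\end{cases} \tag{2}$$
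The *Segment-Protected Routing Algorithm* (SPRA) returns the cheaper of $q\,y_2$ and $z$.

Both candidates are feasible by Lemma 1. For example, when $q\le\frac23$, the allocation $z$ carries $2(2-3q)+3(2q-1)=1$ before a failure and $(2-3q)+2(2q-1)=q$ afterward. The output uses at most five routes, and at most three when $q\ge\frac23$. A failure changes only the rates on the routes and the branch used in each protected segment.

All values $D(u,v)$ can be found with one run of the Suurballe–Tarjan algorithm [15] from each node. Three successive shortest-path computations in $G^+$ then give $y_3$.

## IV. A LOWER BOUND ON THE MINIMUM COST

In this section we bound $T(q)$ from below using only $m_2$ and $m_3$. We assign a level to each node and charge an arbitrary feasible allocation for the cuts between levels. This works except at levels where both $P_1$ and $P_2$ advance at no cost. Those levels are grouped into windows, inside which the cuts are bent to cross one of the paths where it does have a cost.

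### A. Levels and Cuts

Delete all nodes that cannot reach $t$. This changes none of $T(q)$, $m_2$ and $m_3$. Call a link *off-path* if it lies on neither $P_1$ nor $P_2$. For a function $A$ on the nodes and a link $e=(u,v)$, write $\Delta_eA=A(u)-A(v)$. Write $r^+=\max\{r,0\}$.

The pair $P_1,P_2$ is a minimum-cost flow of value $2$ in $G^+$, so its residual graph has no negative cycle. Every node reaches $t$ in that graph: it can reach one of the two paths, follow it backward to $s$, and take the virtual link $(s,t)$. Define the *level* $\psi(v)$ to be the residual distance from $v$ to $t$. Then $\psi(t)=0$, and the successive shortest path method gives
$$L:=\psi(s)=m_3-m_2.$$
The triangle inequality in the residual graph gives
$$\Delta_e\psi\le c_e\ \ (e\text{ off-path}),\qquad \Delta_e\psi\ge c_e\ \ (e\in P_1\cup P_2),\qquad \psi(u)-\psi(v)\le D(u,v). \tag{3}$$

Thus each $P_i$ descends from level $L$ to level $0$, and the level intervals of its links tile $[0,L]$. In the interval of each link $e\in P_i$, choose a subinterval of length $c_e$. Call these levels *paid* on $P_i$, and the remaining levels *free* on $P_i$.

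Let $\alpha_i(\ell)$ be the length of the levels in $[0,\ell]$ that are paid on $P_i$, and let $\alpha=\alpha_1+\alpha_2$. For a node $w$ of $P_i$, the cost of $P_i$ from $w$ to $t$ is $\alpha_i(\psi(w))$. Summed over both paths, the paid length is $m_2$ and the free length is
$$F=2L-m_2=2m_3-3m_2\ \ge\ 0. \tag{4}$$

Lemma 2 turns three node functions into a lower bound.

**Lemma 2.** *Let $A_0,A_1,A_2:V\to\mathbb R$ vanish at $t$ and be nonincreasing along both paths. Suppose that*

- *$(\Delta_eA_0)^++(\Delta_eA_1)^++(\Delta_eA_2)^+\le c_e$ for every off-path link $e$;*
- *$\Delta_eA_0+\Delta_eA_i\le c_e$ for every $e\in P_i$, $i=1,2$.*

*Then $T(q)\ge A_0(s)+q\,(A_1(s)+A_2(s))$.*

*Proof:* Let $x$ be feasible. For $0\le\tau<A_i(s)$, the set $\{v:A_i(v)>\tau\}$ contains $s$ but not $t$, and exactly one link of each path leaves it. The leaving links have capacity at least $1$, and at least $q$ when any one of them is omitted. Integrating over $\tau$ gives
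$$\sum_e x_e(\Delta_eA_0)^+\ge A_0(s),\qquad \sum_{e\notin P_{3-i}}x_e(\Delta_eA_i)^+\ge qA_i(s)\quad(i=1,2).$$
In the sum of these three inequalities, the coefficient of $x_e$ is at most $c_e$. ∎

Let $d_i$ denote distance in $G$ after the links of $P_{3-i}$ are deleted. Lemma 3 records what the virtual links imply about these distances.

**Lemma 3.** *For all nodes $u,v$, we have $d_1(u,v)+d_2(u,v)\ge\psi(u)-\psi(v)$.*

*Proof:* Assume that $u\ne v$ and both distances are finite. The two shortest paths form an integer flow of value $2$ with at most one unit on each link of $P_1\cup P_2$. Cancel all cycles, which does not increase the cost. What remains is a sum of two paths that visit their common nodes in the same order.

Between consecutive common nodes $u'$ and $v'$, the two subpaths are either link-disjoint or equal to the same single link. In the second case that link carries two units and is therefore off-path. In both cases (3) shows that the subpaths together cost at least $\psi(u')-\psi(v')$. Summing proves the lemma. ∎

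### B. Windows

Assume $L>0$. For $0\le\ell<L$, define
$$U(\ell)=\min\Big\{\sum_{i=1}^2\big[d_i(u,w_i)+\alpha_i(\psi(w_i))-\alpha_i(\ell)\big]-(\psi(u)-\ell)\Big\},$$
where $u\in V$ and $w_i$ ranges over the nodes of $P_i$ with $\psi(w_i)>\ell$. This is the least cost of reaching level $\ell$ on both paths from a common node, less the number of levels descended. Similarly, for $0<\ell\le L$, define
$$U^*(\ell)=\min\Big\{\sum_{i=1}^2\big[\alpha_i(\ell)-\alpha_i(\psi(w_i))+d_i(w_i,v)\big]-(\ell-\psi(v))\Big\},$$
where $v\in V$ and $w_i$ ranges over the nodes of $P_i$ with $\psi(w_i)<\ell$.

Both minima are finite, $U$ is right-continuous, and $U^*$ is left-continuous. Moreover,
$$U(\ell)+U^*(\ell)\ge0\ \ (0<\ell<L),\qquad U(0)\ge0,\qquad \lim_{\ell\uparrow L}U(\ell)\le0. \tag{5}$$
For the first inequality, join the two minimizers along $P_1$ and $P_2$ and apply Lemma 3. For the second, continue along the paths to $t$ and apply Lemma 3. For the third, take $u=w_1=w_2=s$.

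Put $\Omega(\ell)=(1-\theta)\ell-\alpha(\ell)$. The function $U(\ell)+\alpha(\ell)-\ell$ is the minimum of a fixed expression over a set that shrinks as $\ell$ grows. It is therefore nondecreasing, which means that
$$U(\ell)-U(\ell')\ \ge\ \theta(\ell-\ell')+\Omega(\ell)-\Omega(\ell')\qquad(\ell'\le\ell). \tag{6}$$

Consider a nonempty interval $I=(\ell_0,\ell_1)\subseteq[0,L]$ with $\Omega(\ell_0)=\Omega(\ell_1)$.

- It is a *forward window* if $U(\ell_0)\ge0$ and $\Omega>\Omega(\ell_0)$ on $I$.
- It is a *backward window* if $U^*(\ell_1)\ge0$ and $\Omega<\Omega(\ell_1)$ on $I$.

**Lemma 4.** *There is a finite family of disjoint windows that contains all but finitely many of the levels that are free on both paths.*

*Proof:* Let $(k_0,k_1)$ be one of the finitely many maximal open intervals on which $\alpha$ is constant. There $\Omega$ increases strictly, and so does $U$ by (6). Choose $k\in[k_0,k_1]$ with $U<0$ on $(k_0,k)$ and $U>0$ on $(k,k_1)$.

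Suppose $k<k_1$. Then $U(k)\ge0$ by right-continuity. By (6), $U(\ell)\ge\theta(\ell-k)$ whenever $\ell>k$ and $\Omega(\ell)\ge\Omega(k)$. The last part of (5) therefore forces $\Omega$ to return to the value $\Omega(k)$ before $L$. The first return ends a forward window that contains $(k,k_1)$, and $U>0$ throughout this window.

Suppose $k>k_0$. By (5), $U^*>0$ on $(k_0,k)$, so $U^*(k)\ge0$ by left-continuity. The left limit of $U$ at $k$ is at most $0$. By (6), $U(\ell)\le-\theta(k-\ell)$ whenever $\ell<k$ and $\Omega(\ell)\le\Omega(k)$. Since $U(0)\ge0$, we have $\Omega(0)>\Omega(k)$, so there is a last level below $k$ at which $\Omega$ equals $\Omega(k)$. It starts a backward window that contains $(k_0,k)$, and $U<0$ throughout this window.

The sign of $U$ shows that no forward window constructed here meets a backward one. If one forward window starts inside another, it starts at a larger value of $\Omega$ and must end first. Hence forward windows are nested or disjoint, and likewise for backward windows. Keep the maximal ones. ∎

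### C. Cuts Inside a Window

Fix a forward window. Subtract constants from $\psi,\alpha_1,\alpha_2$ so that the window is $(0,h)$ and $\alpha_i(0)=0$. In this subsection $j$ always denotes $3-i$. Define
$$\lambda_i(\ell)=\frac{\alpha_i(\ell)}{1-\theta},\qquad \nu_i(\ell)=\ell-\lambda_j(\ell).$$
The conditions on $\Omega$ say that $\lambda_i<\nu_i$ on $(0,h)$, with equality at both ends.

The bent cuts will be level sets of two functions of a node's level $\ell$ and its distance $a$ from one of the paths. Lemma 5 constructs these functions.

**Lemma 5.** *There are continuous functions $H_1,H_2:\mathbb R^2\to\mathbb R$, nondecreasing in each argument, with the following properties.*

*(a) $H_i(\ell,a)=0$ for $\ell\le0$, and $H_i(\ell,a)=\alpha_i(h)$ for $\ell\ge h$.*

*(b) For $0\le\ell\le h$, $H_i(\ell,a)$ equals $\alpha_i(\ell)$ when $a\le\lambda_i(\ell)$, and does not depend on $a$ when $a\ge\nu_i(\ell)$.*

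*(c) If $a_1+a_2\ge\ell$ and $\tau\ge0$, then*
$$\sum_{i=1}^2\big[H_i(\ell+\tau,a_i+\tau)-H_i(\ell,a_i)\big]\le\tau .$$

*Proof:* We first choose dividing curves $\mu_i$ with $\lambda_i\le\mu_i\le\nu_i$ and $\mu_1+\mu_2=\ell$. Split $[0,h]$ into finitely many intervals on which $\alpha_1$ and $\alpha_2$ are linear. Set $\mu_i(h)=\lambda_i(h)$ and work downward. On an interval with upper end $k$, let $\mu_i(\ell)$ be the point of $[\lambda_i(\ell),\nu_i(\ell)]$ nearest to $\mu_i(k)-(k-\ell)/2$. This rule preserves $\mu_1+\mu_2=\ell$.

The curves leave their lines of slope $\frac12$ only when one of those lines falls below the corresponding $\lambda_i$. That cannot happen on an interval where $P_i$ is paid, since there $\lambda_i'>\frac12$. So, at all but finitely many levels, one of two things holds:

- $\mu_1'=\mu_2'=\frac12$; or
- for one index $i$, the level is free on $P_i$, and $\mu_i=\lambda_i$, $\mu_i'=0$, $\mu_j'=1$.

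Put $r_i=\theta(1-\theta)+2\theta^2\mu_i'$. Then
$$r_i\ge0,\qquad r_1+r_2=2\theta<1,\qquad r_j\le\theta\ \text{ unless $P_i$ is free and }\mu_i=\lambda_i. \tag{7}$$

For $0\le\ell\le h$, let $\bar a$ be the point of $[\lambda_i(\ell),\nu_i(\ell)]$ nearest to $a$, and define
$$\Phi_i(\ell,a)=\theta(1-\theta)\,\bar a+2\theta^2\min\{\bar a,\mu_i(\ell)\}.$$
By (1), $\theta(1-\theta)+2\theta^2=1-\theta$. Hence $\Phi_i$ and its *rate* $(\partial_\ell+\partial_a)\Phi_i$ are as follows.

| Zone | Range | $\Phi_i$ | Rate |
|---|---|---|---|
| 1 | $a<\lambda_i$ | $\alpha_i$ | $\alpha_i'$ |
| 2 | $\lambda_i<a<\mu_i$ | $(1-\theta)a$ | $1-\theta$ |
| 3 | $\mu_i<a<\nu_i$ | $\theta(1-\theta)a+2\theta^2\mu_i$ | $r_i$ |
| 4 | $a>\nu_i$ | $\theta(1-\theta)\ell-\theta\alpha_j+2\theta^2\mu_i$ | $r_i-\theta\alpha_j'$ |

Suppose $a_1+a_2\ge\ell$, and that neither point $(\ell,a_i)$ lies on a boundary between linear pieces or zones. We check from (7) that the positive parts of the two rates sum to at most $1$.

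- Suppose some $a_i$ is in zone 1. Then $a_j>\ell-\lambda_i=\nu_j$, so $a_j$ is in zone 4. If $P_i$ is paid, the rates are $1$ and $r_j-\theta\le0$. If $P_i$ is free, they are $0$ and $r_j<1$.
- Suppose some $a_i$ is in zone 2. Then $\mu_i>\lambda_i$ and $a_j>\mu_j$. The rates are $1-\theta$ and at most $r_j\le\theta$.
- Otherwise both points are in zones 3 or 4, and the positive parts sum to at most $r_1+r_2<1$.

The function $\Phi_i$ is nondecreasing in $a$. It is also nondecreasing in $\ell$, except possibly in zone 4. To correct this, put
$$M_i(\ell)=\min_{\ell\le k\le h}\Phi_i(k,\nu_i(k)),\qquad H_i(\ell,a)=\min\{\Phi_i(\ell,a),M_i(\ell)\}.$$
The function $M_i$ is continuous, piecewise linear and nondecreasing. It is locally constant wherever $M_i(\ell)<\Phi_i(\ell,\nu_i(\ell))$. Thus each linear piece of $H_i$ is constant or agrees with $\Phi_i$, and $H_i=M_i$ in zone 4. It follows that $H_i$ is nondecreasing in both arguments, and that its rate is at most the positive part of the rate of $\Phi_i$.

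Since $\Phi_i\ge\alpha_i$ and $\alpha_i$ is nondecreasing, $M_i\ge\alpha_i$. This gives (b). At $\ell=0$ and $\ell=h$ we have $\lambda_i=\nu_i$, so $H_i(\ell,\cdot)$ is the constant $\alpha_i(\ell)$. Extending by these constants gives (a).

For (c), the condition $a_1+a_2\ge\ell$ persists when all three numbers grow equally. Increase $a_1$ and $a_2$ by arbitrarily small amounts so that neither moving point runs along a boundary. Integrate the bound on the rates, and pass to the limit by continuity. ∎

We now transfer these functions to the network. For a set $J$ of levels, $|J|$ denotes its length. An interval $[\ell,\ell']$ with $\ell'<\ell$ is empty.

**Lemma 6.** *For every window $I$ there are functions $B_1,B_2:V\to\mathbb R$ such that:*

*(i) For $u$ on $P_i$, $B_i(u)$ is the length of the levels of $I$ below $\psi(u)$ that are paid on $P_i$. Each $B_i$ is also nonincreasing along the other path.*

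*(ii) For an off-path link $e=(u,v)$, the sum $(\Delta_eB_1)^++(\Delta_eB_2)^+$ is at most $c_e$ if both $\psi(u)$ and $\psi(v)$ lie in $I$, and at most $|I\cap[\psi(v),\psi(u)]|$ otherwise.*

*Proof:* First let $I$ be a forward window, normalized to $(0,h)$ as above. Let $C=\max_{v}\psi(v)$, and let $a_i(u)$ be the smaller of $C$ and
$$\min\{d_i(u,w)+\alpha_i(\psi(w)) : w\text{ on }P_i,\ \psi(w)>0\}.$$
These numbers are nonnegative. The window condition on $U$ and the triangle inequality give
$$a_1(u)+a_2(u)\ge\psi(u)\quad(u\in V),\qquad \Delta_ea_i\le c_e\quad(e\text{ off-path}). \tag{8}$$
Set $B_i(u)=H_i(\psi(u),a_i(u))$.

Let $u$ lie on $P_i$ at a level $\ell\in I$. Taking $w=u$ gives $a_i(u)\le\alpha_i(\ell)\le\lambda_i(\ell)$, and then $a_j(u)\ge\nu_j(\ell)$ by (8). Hence $B_i(u)=\alpha_i(\ell)$ and $B_j(u)=M_j(\ell)$. Together with Lemma 5(a), this proves (i).

For (ii), there are four cases.

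- Both levels lie in $I$. By (3), (8) and monotonicity, $B_i(u)\le H_i(\psi(v)+c_e,a_i(v)+c_e)$. Apply Lemma 5(c) at $(\psi(v),a_1(v),a_2(v))$ with $\tau=c_e$.
- $\psi(u)\le0$ or $\psi(v)\ge h$. Both differences are nonpositive, because $0\le H_i\le\alpha_i(h)$.
- $\psi(v)\le0<\psi(u)$. Put $\tau=\min\{\psi(u),h\}$. Then $B_i(v)=0$ and $B_i(u)\le H_i(\tau,a_i(u)+\tau)$. Apply Lemma 5(c) at $(0,a_1(u),a_2(u))$.
- $\psi(v)\in I$ and $\psi(u)\ge h$. Then $B_i(u)=\alpha_i(h)$. Apply Lemma 5(c) at $(\psi(v),a_1(v),a_2(v))$ with $\tau=h-\psi(v)$.

Now let $I$ be a backward window. Reverse every link and exchange $s$ and $t$. Replace $\psi$ by $L-\psi$, and $\alpha_i(\ell)$ by $\alpha_i(L)-\alpha_i(L-\ell)$. This preserves (3), exchanges the roles of $U$ and $U^*$, and turns $I$ into a forward window. If $\tilde B_i$ are the functions obtained for it, then $B_i=\tilde B_i(t)-\tilde B_i$ satisfy (i) and (ii). ∎

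### D. The Bound and the Performance of SPRA

Adding the contributions of all levels gives the main inequality.

**Theorem 1.** *For every network and every $q\in[\frac12,1]$,*
$$T(q)\ \ge\ \frac{m_2}{2}+(\sqrt2-1)\Big(q-\frac12\Big)(2m_3-3m_2).$$

*Proof:* If $L=0$, then $m_2=m_3=0$ by (4), and there is nothing to prove. Otherwise take the windows of Lemma 4 and their functions $B_i^I$ from Lemma 6. Among the levels outside the windows, let $J_0$ be those paid on both paths, and $J_i$ those paid on $P_i$ only. These sets and the windows cover $[0,L]$ up to finitely many points. Define
$$A_0(u)=|J_0\cap[0,\psi(u)]|,\qquad A_i(u)=|J_i\cap[0,\psi(u)]|+\sum_IB_i^I(u)\quad(i=1,2).$$

These functions vanish at $t$ and are nonincreasing along both paths. On $P_i$ we have $A_0+A_i=\alpha_i\circ\psi$, so $\Delta_eA_0+\Delta_eA_i=c_e$ for $e\in P_i$.

Consider an off-path link $e$. If both its ends have levels in one window, then only that window contributes a positive difference, and it contributes at most $c_e$. Otherwise the contributions are bounded by the lengths of disjoint sets of levels descended by $e$. They then total at most $(\Delta_e\psi)^+\le c_e$. So Lemma 2 applies.

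Put $S=A_1(s)+A_2(s)$. Since $2A_0(s)+S=m_2$, Lemma 2 gives
$$T(q)\ge A_0(s)+qS=\frac{m_2}{2}+\Big(q-\frac12\Big)S.$$
It remains to show that $S\ge\theta F$. The function $\Omega$ agrees at the two ends of a window. So a window of length $h$ contributes paid length $(1-\theta)h$ to $S$ and free length $(1+\theta)h$ to $F$, and by (1) their ratio is $\theta$. The sets $J_1$ and $J_2$ contribute equally to $S$ and $F$, and $J_0$ contributes to neither. ∎

**Theorem 2.** *For every network and every $q\in[\frac12,1]$, SPRA returns a feasible allocation of cost at most $\max\{\gamma(q),\frac{3q}2\}\,T(q)$.*

*Proof:* For $0\le\delta\le\min\{2q-1,\frac13\}$, define
$$x(\delta)=\frac{2q}{1+\delta}\Big(\frac{1-3\delta}{2}\,y_2+\delta\,y_3\Big)=\frac{1-3\delta}{1+\delta}\,(q\,y_2)+\frac{4\delta}{1+\delta}\Big(\frac q2\,y_3\Big).$$
As $\delta$ runs over this range, $x(\delta)$ traces the line segment from $q\,y_2$ to $z$. SPRA returns the cheaper endpoint, so it costs no more than any $x(\delta)$.

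Take $\delta=\min\{\theta(2q-1),\frac13\}$. By Theorem 1 and (4),
$$\frac{1-3\delta}{2}\,m_2+\delta\,m_3=\frac{m_2}{2}+\frac{\delta}{2}F\le T(q).$$
Hence $c(x(\delta))\le\frac{2q}{1+\delta}T(q)$, and $\frac{2q}{1+\delta}=\max\{\gamma(q),\frac{3q}2\}$. ∎

Theorem 1 also controls the extra cost of raising the guarantee above one half. For $q\le\frac23$ we have $c(z)=\frac{m_2}2+(q-\frac12)F$, while $T(\frac12)=\frac{m_2}2$. So the extra cost paid by SPRA is at most $1/\theta=1+\sqrt2$ times the optimal extra cost. Disjoint-path routing has no such bound: in the example of Section II with $N=3$, the optimal extra cost is zero.

## V. NETWORKS THAT NEED MANY PATHS

In this section we show that no fixed number of paths achieves a ratio below $\gamma(q)$. In the networks used, traffic crosses a grid along the rows after one failure and along the columns after another. Many thin rows and columns can share most of their capacity, while a few paths share almost none.

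For $n\ge2$, build $G_n$ from cells $(i,j)$, $1\le i,j\le n$, with column $n$ on the right and row $n$ at the top.

- Each cell has an entry node and an exit node, joined by a *cell link* of cost $1$. All other links have cost $0$.
- The exit of $(i,j)$ has a link going left to the entry of $(i-1,j)$, or to a node $t_1$ if $i=1$.
- It also has a link going down to the entry of $(i,j-1)$, or to a node $t_2$ if $j=1$.
- The source is the entry of $(n,n)$. The links $e_1=(t_1,t)$ and $e_2=(t_2,t)$ lead to the destination.

Finally, replace every link except $e_1$ and $e_2$ by a bundle of $n$ parallel copies. The network is planar and acyclic, with $2n^2+3$ nodes. Except when one of its copies fails, we treat a bundle as a single link.

Lemma 7 gives a cheap allocation that uses many paths.

**Lemma 7.** *In $G_n$, $\ T(q)\le\frac{n}{n-1}\big[n(1+\theta(2q-1))+\frac12\big]$.*

*Proof:* Put $p=\lceil\sqrt2\,n\rceil$ and $w=2n-p$, so that $1\le w\le n$. Let $R$ be the set of cells with $i+j\le p+1$. It has $n^2-w(w-1)/2$ cells, of which $w$ lie on the diagonal $i+j=p+1$. Let $y$ be the sum of three allocations:

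1. One unit on the cell link and both outgoing links of each cell of $R$.
2. One unit along a path from $s$ to the entry of each diagonal cell. Each such path costs $w-1$.
3. $n-w$ units along the top row to $t_1$, and $n-w$ units down the right column to $t_2$.

Then $y$ carries $p$ units from $s$ to $t_1$. Indeed, $n-w$ units follow the top row in part 3, and one unit crosses each row of $R$ in part 1. The top $w$ rows are fed by part 2, and the other $n-w$ rows by the right column in part 3. Symmetrically, $y$ can instead carry $p$ units to $t_2$. Its cost is
$$n^2+\tfrac12w(w-1)+2n(n-w)\le n^2+\tfrac12p^2,$$
so $c(y)/p\le\sqrt2\,n+\frac12$.

Take $(2q-1)y/p$, add $1-q$ along both the top row to $t_1$ and the right column to $t_2$, and give $e_1$ and $e_2$ capacity $1$. The result carries $q$ through either of $e_1,e_2$ together with $1-q$ through the other. It thus meets the demand and survives the failure of either link. It costs at most
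$$(2q-1)\sqrt2\,n+2(1-q)n+\tfrac12=n(1+\theta(2q-1))+\tfrac12.$$
Spread capacity and working flow evenly within each bundle. Any other failure then removes at most $1/n$ of the working flow, so scaling by $n/(n-1)$ makes the allocation feasible. ∎

Lemma 8 shows that a few paths can do little better than two disjoint ones.

**Lemma 8.** *In $G_n$, $\ T_K(q)\ge q(2n-K-1)$ for every $K\ge1$.*

*Proof:* Let $x$ be a $K$-path allocation. The failure of $e_2$ gives a flow $f_1$ of value $q$ through $t_1$ on at most $K$ paths. The failure of $e_1$ gives such a flow $f_2$ through $t_2$. Stop each path at its last exit node, and call the resulting paths *strands*. There are at most $2K$ strands. Since $x$ is at least the larger of $f_1$ and $f_2$ on each link,
$$2c(x)\ge c(f_1)+c(f_2)+c(|f_1-f_2|). \tag{9}$$

Give the entry of cell $(i,j)$ *height* $i+j$ and its exit height $i+j-1$. Give both nodes *offset* $\xi=i-j$. A cell link lowers the height by one and keeps the offset. A link between cells keeps the height and changes the offset by one.

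A strand of $f_1$ that ends at offset $\xi$ costs $2n-1+\xi$, and a strand of $f_2$ that ends at offset $\xi$ costs $2n-1-\xi$. Let $X_k$ be the sum, over the strands of $f_k$, of rate times final offset. Then
$$c(f_1)+c(f_2)=2q(2n-1)+X_1-X_2. \tag{10}$$

Next let $Q$ be any path from $v$ to $v'$ in the union of the strands, with link directions ignored. We claim that
$$c(Q)\ge|\xi(v)-\xi(v')|-2K. \tag{11}$$
Starting at $v$, choose a strand containing the next link of $Q$, jump to the last node of $Q$ on that strand, and repeat. No strand is chosen twice. This cuts $Q$ into at most $2K$ pieces, each with both ends on one strand. The two kinds of link alternate along a strand, so the ends of a piece differ in offset by at most their difference in height plus one. The piece costs at least that difference in height. Summing gives (11).

Reverse the links on which $f_1-f_2$ is negative. The resulting flow $|f_1-f_2|$ decomposes into cycles and paths. The paths lead from ends of strands of $f_2$ to ends of strands of $f_1$, and their total rate is at most $q$. Their rate-weighted decrease in offset is $X_2-X_1$. By (11),
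$$c(|f_1-f_2|)\ge X_2-X_1-2Kq.$$
Substituting this and (10) into (9) proves the lemma. ∎

**Theorem 3.** *For all $q\in[\frac12,1]$, $K\ge1$ and $n\ge2$, the planar acyclic network $G_n$ satisfies*
$$\frac{T_K(q)}{T(q)}\ \ge\ \gamma(q)\Big(1-\frac{K+4}{2n}\Big).$$

*Proof:* We may assume $K+4<2n$. Since $1+\theta(2q-1)\ge1$, Lemmas 7 and 8 bound the ratio below by
$$\gamma(q)\Big(1-\frac{K+1}{2n}\Big)\frac{n-1}{n+\frac12}.$$
The last factor is at least $1-\frac3{2n}$. ∎

Thus any fixed improvement on $\gamma(q)$ requires $\Omega(\sqrt{|V|})$ paths in these networks.

## VI. THE PRICE OF BOUNDED SPLITTING

### A. A Bounded Number of Paths

The upper and lower bounds meet for all $q$ up to $q_0$.

**Theorem 4.** *Let $q\in[\frac12,1]$. Let $K\ge5$, or $K\ge3$ if $q\ge\frac23$. Then*
$$\rho_K(q)=\frac{2q}{1+(\sqrt2-1)(2q-1)}\qquad\text{for } q\le\frac{4+\sqrt2}{6},$$
*and $\gamma(q)\le\rho_K(q)\le\frac{3q}2$ for larger $q$. The upper bounds are achieved in polynomial time by SPRA.*

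*Proof:* The output of SPRA is a $K$-path allocation, so Theorem 2 gives the upper bounds. Letting $n\to\infty$ in Theorem 3 gives the lower bound. ∎

The following table compares the worst-case ratios.

| $q$ | $1/2$ | $2/3$ | $3/4$ | $0.9$ | $1$ |
|---|---|---|---|---|---|
| Disjoint paths | 1 | 1.333 | 1.500 | 1.800 | 2 |
| SPRA guarantee | 1 | 1.172 | 1.243 | 1.352 | 1.500 |
| Lower bound for every fixed $K$ | 1 | 1.172 | 1.243 | 1.352 | 1.414 |

### B. Integer Capacities

Suppose capacity comes in whole units, such as wavelengths. A demand of $b$ units must retain $g$ units after a failure, where $b/2\le g\le b$. Put $q=g/b$. The *integrality gap* is the supremum, over networks, of the cheapest integer cost divided by $bT(q)$. One might expect this gap to vanish as the units become finer. Corollary 1 shows that it does not when $q>\frac12$.

**Corollary 1.** *The integrality gap is at least $\gamma(q)$. An integer allocation of cost at most*
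$$\Big(\max\Big\{\gamma(q),\frac{3q}2\Big\}+\frac1{2g}\Big)\,bT(q)$$
*can be found in polynomial time. The term $\frac1{2g}$ can be omitted if $q\le\frac23$ or $g$ is even.*

*Proof:* By integrality of flows, an integer solution divided by $b$ is a $b$-path allocation. The lower bound follows from Theorem 3.

Multiplied by $b$, the candidates of SPRA are $g\,y_2$ and either $(2b-3g)y_2+(2g-b)y_3$ or $\frac g2y_3$. The output is integer unless $q>\frac23$, $g$ is odd, and $\frac g2y_3$ is chosen. In that case use
$$\frac{g-1}{2}\,y_3+y_2=\Big(1-\frac1g\Big)\frac g2\,y_3+\frac1g\,(g\,y_2),$$
which is feasible by Lemma 1. Theorem 1 gives $c(g\,y_2)\le2q\cdot bT(q)$. The ratio therefore exceeds the bound of Theorem 2 by at most $(2q-\frac{3q}2)/g\le\frac1{2g}$. ∎

For $b=g$, this is the single-failure integer problem of [4], and the guarantee is $\frac32+\frac1{2g}$. A shortest disjoint pair is optimal when $g=1$, so the factor is at most $\frac53$ for every demand.

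## VII. CONCLUSION AND FUTURE DIRECTIONS

Once the protected fraction exceeds one half, no bounded number of paths can approach the minimum cost on all directed networks. For $q\le(4+\sqrt2)/6$, the loss with five or more paths is exactly $\gamma(q)$. It is attained by combining a shortest disjoint pair with three segment-protected routes.

The range above $(4+\sqrt2)/6$ remains open, with a gap between $\sqrt2$ and $\frac32$ at full protection. SPRA cannot close this gap, since its ratio tends to $3q/2$ on the example of Section II. A fourth route is the natural next step, but its analysis would need a version of Lemma 6 for three paths. The networks of Section V also rely on one-way links, so the price may be lower when all links are two-way with symmetric costs.
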